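# Graph Neural Networks Are Optimally Transferable

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an $n$-node graph sampled from a graphon, a graph neural network (GNN) differs from its graphon limit by $O(n^{-1/2})$. The constant grows when the network has to discriminate finer structure. In this paper, we determine the best possible tradeoff between transferability and discriminability over *all* architectures, and we show that ordinary GNNs attain it. Under a connectivity assumption and a generic identifiability condition, no transformer, higher-order network or other function of the graph has a smaller asymptotic transfer error than GNNs of the same accuracy. The graphon need not be smooth, and both the graphon and the signal may be random. For smooth graphons we compute the optimal constant. It is a Dirichlet energy in the Fisher metric of the graphon, plus a term due to the graphon's continuous symmetries. We also prove a quantitative form of the conjecture of Ruiz, Chamon and Ribeiro that nonlinearities improve the tradeoff. On analytic graphons whose degree function has nonzero slope, isolating the component with eigenvalue $\lambda$ costs a graph filter a squared error of order at least $\lambda^{-2}/n$. It costs a GNN at most order $\log^4(2/|\lambda|)/n$.

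## I. Introduction

The weights of a GNN do not depend on the graph, so they can be learned on a small graph and used on a large one. When both graphs are sampled from one graphon, this is justified by comparing each GNN with a common limit, the graphon neural network (WNN) [1], [2].

Ruiz, Chamon and Ribeiro [1] bounded the resulting transfer error. Their bound deteriorates as the filters become more selective, which they called the *transferability-discriminability tradeoff*. GNNs transferred better than linear filters in their experiments, and they conjectured that the nonlinearities improve the tradeoff. Upper bounds cannot settle this conjecture. They also leave open a more basic question: how much of the transfer error is due to message passing, and how much would any architecture incur?

We answer this question with exact constants. Each GNN $\Phi$ has a limit $Y_\Phi$ and an explicit constant $Q(\Phi)$ such that its mean squared transfer error is $Q(\Phi)/n+o(1/n)$ (Thm. 1). Our main result (Thm. 2) is that these constants bound every other method from below. Under the assumptions of Sec. III-B, for every $n\ge2$ and every target $Y$, any function of an $n$-node graph and its signal has mean squared error at least

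$$\inf_{\Phi\ \mathrm{GNN}}\Big\{\|Y-Y_\Phi\|^2+\frac{Q(\Phi)}{n-1}\Big\}.$$

It follows that GNNs have the same tradeoff curve as the class of all architectures. Moreover, every optimal architecture makes the same first-order errors as near-optimal GNNs, node by node (Thm. 3).

These results have two implications. First, the intrinsic tradeoff is not governed by the graphon's eigenvalues. On smooth graphons it is governed by a Laplacian that we identify (Thm. 4). Second, linear filters *are* limited by the graphon's eigenvalues, and the gap between them and GNNs can be exponential (Thm. 5).

### A. Related Work

Upper bounds on the transfer error of GNNs appear in [1]–[5] and are compared in [6]. There are analogous results for higher-order networks [7] and graph transformers [8]. These give rates for a given architecture, and do not compare it with all others. The functions that GNNs represent in the limit are studied in [9]–[11]. Keriven and Viegas [12] bound the risk of every architecture below by the Bayes risk with observed latent positions. That bound is zero in our setting, and our results concern the next term.

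The closest statistical work is by Xie and Xu [13]. For random dot product graphs, they show that spectral embedding is inefficient, and that a Newton step attains the Fisher information bound up to an orthogonal alignment. The first term of Thm. 4 is the counterpart of their covariance. Our optimality theorem assumes no finite rank, smoothness or alignment, and its estimators are GNNs.

Baranwal et al. [14] prove that message passing is optimal among *local* classifiers on sparse contextual block models. Benefits of nonlinearity are shown in [15] for such block models, and in [16] for single-layer networks on a fixed graph.

Our proofs use Hoeffding's projection [17], and Thm. 3(b) is an analogue of Hájek's convolution theorem [18]. Relaxing an energy by studying the "gradients of zero" comes from the theory of Sobolev spaces over measures [19]. Computing spectral projections from Gram matrices obtained by consensus is an idea of [20]. The main new step is Lemma 4: GNNs can approximate every rooted subgraph density *together with its first-order sampling fluctuation*, even when the subgraph has cycles.

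**Notation.** Unlabeled norms and inner products are those of $L^2$. They include the expectation over the parameter $\theta$ below unless $\theta$ has been fixed. Integrals over node labels are with respect to $\mu$.

## II. Preliminary Definitions

### A. Graphons and Stochastic Graphs

Let $(\Omega,\mu)$ be a standard probability space, such as $[0,1]$. A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$. Its shift operator is $Tf(u)=\int W(u,v)f(v)\,dv$, and its degree function is $d=T1$. A graphon signal is a function $X:\Omega\to\mathbb R^{F_0}$.

We let $W$, $X$ and a real-valued target $Y$ depend measurably on a random parameter $\theta$, which we suppress from the notation. We assume that $X$ is uniformly bounded and that $\|Y\|<\infty$. If $W$ is fixed and $X$ is random, the target can be any operator applied to $X$. If $W$ is random, one network must serve a whole family of graphons. Noisy features are modeled by adding a coordinate to $\Omega$.

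**Definition 1** (Stochastic graphs [1]). Draw $\theta$ and, independently, labels $u_1,\dots,u_n$ i.i.d. from $\mu$. Given these, draw $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(W(u_i,u_j))$ independently for $i<j$, and put $A_{ii}=0$. The graph shift operator is $S=A/n$ and the graph signal is $x_i=X(u_i)$.

**Definition 2** (Architectures). An architecture $\Psi$ on $n$ nodes is any measurable function $y\in\mathbb R^n$ of $(A,x)$ and, possibly, of independent randomness. Its error is

$$\mathcal R_n(\Psi,Y)=\frac1n\sum_{i=1}^n\mathbb E\big(y_i-Y(u_i)\big)^2 .$$

An architecture may be designed with full knowledge of $n$ and of the law of $(W,X,Y)$. It need not be local, equivariant or efficiently computable.

### B. Graph Neural Networks

A GNN has input $x_0=x$, layers

$$x_\ell=\sigma\Big(\sum_{k=0}^{K_0-1}S^kx_{\ell-1}H_{\ell k}+\mathbf 1b_\ell^{\mathsf T}\Big),\qquad 1\le\ell\le L,\tag{1}$$

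and a linear readout at each node. This is the architecture of [1] with biases. Its weights do not depend on $n$. Replacing $(S,x)$ by $(T,X)$ gives the WNN, whose output we denote by $Y_\Phi$.

We fix $\sigma$ to be either $\tanh$ or the ReLU. For the ReLU we require the preactivations of the WNN to be almost surely nonzero. Given the preceding weights, this excludes only countably many values of each bias.

We also use *smooth GNNs*. Their layers are $x_\ell=F_\ell(x_{\ell-1},Sx_{\ell-1})$, where $F_\ell$ is a smooth map with bounded gradient, applied at each node. They include $\tanh$ GNNs and polynomial graph filters.

## III. Transferability of Graph Neural Networks

### A. The Exact Transfer Error

Stochastic graphs have random edges and random nodes. We track the sensitivity of a feature to each.

**Definition 3** (Jets). The jet of a scalar feature is the triple $\mathsf Z=(Z(u),g(u,v),K(u,v))$ defined recursively as follows. Inputs and constants have $g=K=0$. A shift acts by

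$$\mathsf T\mathsf Z=\Big(TZ(u),\ \ Z(v),\ \ W(u,v)Z(v)-TZ(u)+\int W(u,w)K(w,v)\,dw\Big).\tag{2}$$

A pointwise map acts by the chain rule,

$$F(\mathsf Z_1,\dots,\mathsf Z_m)=\Big(F,\ \sum_k\partial_kF\,g_k,\ \sum_k\partial_kF\,K_k\Big),\tag{3}$$

where $F$ and $\partial_kF$ are evaluated at $(Z_1(u),\dots,Z_m(u))$.

The *value* $Z$ is the WNN feature, and $\int K(u,v)\,dv=0$. Set

$$Q(\mathsf Z)=\mathbb E\iint\big[W(1-W)g^2+K^2\big]\,du\,dv,$$

$$\ell_i(\mathsf Z)=\frac1n\sum_{j\ne i}\big[(A_{ij}-W(u_i,u_j))\,g(u_i,u_j)+K(u_i,u_j)\big].$$

We write $Q(\Phi)$ and $\ell_i(\Phi)$ when $\mathsf Z$ is the jet of the output of $\Phi$.

**Theorem 1** (Exact transfer error). *The output of any GNN or smooth GNN $\Phi$ satisfies $y_i=Y_\Phi(u_i)+\ell_i(\Phi)+r_i$ with $\mathbb Er_i^2=o(1/n)$. In particular, $n\mathcal R_n(\Phi,Y_\Phi)\to Q(\Phi)$.*

*Proof.* See Appendix A.

This also gives the error across two graphs. Suppose graphs of sizes $n_1$ and $n_2$ are drawn independently, given $\theta$ and the label of one common node. The mean squared difference of the two outputs at that node is then $(Q(\Phi)+o(1))(1/n_1+1/n_2)$.

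Networks with nearly the same limit can have very different constants $Q$. We therefore minimize over them.

**Definition 4** (Transfer energy). The transfer energy of $Y$ is

$$\mathcal E(Y)=\lim_{\varepsilon\downarrow0}\ \inf\{Q(\Phi):\ \Phi\text{ a GNN},\ \|Y_\Phi-Y\|<\varepsilon\}\in[0,\infty].$$

### B. Optimality Among All Architectures

We make two assumptions.

**AS1.** There is $\delta>0$ such that, almost surely, $d\ge\delta$, the eigenvalue $1$ of the random walk operator $R=d^{-1}T$ is simple, and the rest of its spectrum lies in $[-1,1-\delta]$.

**AS2.** For each $\varepsilon>0$ there are smooth GNNs with limits $Z_1,\dots,Z_m$ such that, for almost every $\theta$,

$$\sum_k\langle Z_k,\varphi\rangle^2\ge\|\varphi\|^2$$

for all $\varphi$ in the span of the eigenfunctions of $T$ with $|\lambda|\ge\varepsilon$.

The $Z_k$ can be rescaled, so AS2 only asks that no eigenfunction be invisible to WNNs, uniformly in $\theta$. Call a pair $(W,X)$ *resolved* if the closed span of its smooth WNN outputs contains the range of $T$. For example, $(W,1)$ is resolved whenever $d$ is injective.

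**Proposition 1** (Scope of the assumptions).

(a) *AS1 holds if $W\ge\delta$ almost surely. It also holds for any fixed connected graphon with degrees bounded away from zero.*

(b) *Let $X'$ be a constant or a subset of the features of $X$. AS2 holds if $(W,X')$ lies almost surely in an $L^2$-compact set of resolved pairs.*

(c) *The graphons for which $(W,1)$ is resolved form a dense $G_\delta$ set in the $L^2$ topology.*

*Proof.* See Appendix C.

For instance, both assumptions hold for any law on the $A_w$-Lipschitz graphons on $[0,1]$ with $W\ge\delta$ and $d'\ge\delta$, together with any bounded random signal.

**Theorem 2** (GNNs bound every architecture). *Under AS1–AS2, for every $n\ge2$, every architecture $\Psi$ and every target $Y$,*

$$\mathcal R_n(\Psi,Y)\ \ge\ \inf_{\Phi\ \mathrm{GNN}}\Big\{\|Y-Y_\Phi\|^2+\frac{Q(\Phi)}{n-1}\Big\}.\tag{4}$$

*Proof.* See Appendix B.

The proof assigns a jet to an arbitrary architecture by projecting its output onto single nodes and their edges to the output node. These jets are limits of linear combinations of jets of subgraph counts. Message passing computes counts of trees directly. We open the cycles one edge at a time, using a finite-rank kernel that a GNN can compute. The difficulty is that this kernel is itself computed from the random graph. We choose it so that the added noise vanishes as its rank grows.

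**Theorem 3** (The optimal tradeoff). *Assume AS1–AS2.*

(a) *For every $Y$ and every $\varepsilon>0$,*

$$\inf_{\|Y'-Y\|<\varepsilon}\ \inf_{(\Psi_n)}\ \liminf_{n\to\infty}\ n\mathcal R_n(\Psi_n,Y')\ =\inf_{\Phi:\ \|Y_\Phi-Y\|<\varepsilon}Q(\Phi),\tag{5}$$

*where $(\Psi_n)$ ranges over all sequences of architectures and $\Phi$ over GNNs.*

(b) *Suppose $\mathcal R_n(\Psi_n,Y)=O(1/n)$. Then $\mathcal E(Y)<\infty$. The jets of all GNN sequences with $Y_\Phi\to Y$ and $Q(\Phi)\to\mathcal E(Y)$ have the same limit $\mathsf Y^*$, and the outputs $y$ of $\Psi_n$ satisfy*

$$n\mathcal R_n(\Psi_n,Y)=\mathcal E(Y)+\sum_{i=1}^n\mathbb E\big(y_i-Y(u_i)-\ell_i(\mathsf Y^*)\big)^2+o(1).\tag{6}$$

*Proof.* See Appendix C.

In (5), $\varepsilon$ measures how accurately the limit performs the required discrimination. The two sides are the least transfer errors at that accuracy. By (6), the error of any architecture splits into the error of the best GNNs and an asymptotically orthogonal excess.

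**Corollary 1** (Sparser graphs). *Assume AS1–AS2. Let the edge probabilities be $\rho_nW$, with $\rho_n\to0$ and $n\rho_n\ge\log n$, and let $S=A/(n\rho_n)$. Then $n\rho_n\mathcal R_n(\Phi,Y_\Phi)\to Q_0(\Phi):=\mathbb E\iint Wg^2$. Moreover, (5) holds with $n\rho_n\mathcal R_n$ and $Q_0$ in place of $n\mathcal R_n$ and $Q$.*

*Proof.* See Appendix C.

## IV. The Transferability-Discriminability Tradeoff

### A. The Geometry of the Transfer Energy

We now compute $\mathcal E$ for a fixed smooth pair $(W,X)$.

**AS3.** $\Omega$ is a compact connected smooth $p$-dimensional manifold, possibly with boundary, and $\mu$ has a smooth positive density. $W$ and $X$ are smooth and nonrandom, and $0<W<1$. The differential of $X$ has locally constant rank outside a closed null set. Some vector of smooth WNN outputs embeds $\Omega$ in a Euclidean space.

On $[0,1]$, the last condition holds if $d'$ does not vanish. AS3 implies AS1–AS2, since it makes every smooth function a smooth WNN output.

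The *Fisher metric* of $W$ is

$$I_u(\xi)=\int\frac{(\partial_\xi W(u,v))^2}{W(u,v)(1-W(u,v))}\,dv ,$$

where $\partial_\xi$ differentiates in $u$ along a tangent vector $\xi$. Let $\mathcal V_u=\{\xi:\partial_\xi X(u)=0\}$ be the space of directions in which the signal does not locate the node.

A *symmetry* is a smooth vector field $b$, tangent to the boundary, such that

$$\partial_bX=0,\qquad \partial_{b(u)}W(u,v)+\partial_{b(v)}W(u,v)=0 .$$

Its flow preserves $W$ and $X$, but need not preserve $\mu$. Its divergence is defined by $\int f\operatorname{div}b=-\int\partial_bf$ for all smooth $f$.

**Theorem 4** (Formula for the optimal constant). *Under AS3, the symmetries have a finite basis $b_1,\dots,b_r$, possibly empty, whose divergences are orthonormal. For every $Y$ in the Sobolev space $H^1(\Omega)$,*

$$\mathcal E(Y)=\int\sup_{\xi\in\mathcal V_u,\ I_u(\xi)\le1}(\partial_\xi Y(u))^2\,du\ +\ \sum_{a=1}^r\|\partial_{b_a}Y\|^2.\tag{7}$$

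*Proof.* See Appendix D.

The first term is the cost of the random edges and the second is the cost of the random nodes. When there are no symmetries, GNNs can therefore make the first-order effect of node sampling arbitrarily small.

As an example, suppose AS3 holds on the circle, with constant $X$, density $\pi_0$ and $W(u,v)=w(u-v)$, where $w'\ne0$ almost everywhere. The symmetries are the rotations, and

$$\mathcal E(Y)=\int Y'(u)^2\Big(\frac1{I_u(1)}+\frac1{\|\pi_0'/\pi_0\|^2}\Big)d\mu(u).$$

**Corollary 2** (Intrinsic frequencies). *Assume AS3 with constant $X$. Then $\mathcal E$ has domain $H^1$, and it is the quadratic form of a weighted Neumann Laplacian with inverse metric $I^{-1}+\sum_ab_a\otimes b_a$. Let $(\nu_k,e_k)$ be its eigenpairs. Every architecture satisfies, for all $n\ge2$,*

$$\mathcal R_n(\Psi,Y)\ge\sum_k\frac{\nu_k}{n-1+\nu_k}\langle Y,e_k\rangle^2.\tag{8}$$

*If $Y$ is smooth, then $n\inf_\Psi\mathcal R_n(\Psi,Y)\to\mathcal E(Y)$, and $\mathcal E(Y)$ is the infimum of $Q(\Phi)$ over smooth GNNs with $Y_\Phi=Y$ exactly.*

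*Proof.* See Appendix D.

### B. Graph Filters Versus GNNs

Let $W$ be a fixed graphon on $[0,1]$ of infinite rank. Order its nonzero eigenvalues by $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with orthonormal eigenfunctions $\varphi_k$. Write $\hat X_k=\int X\varphi_k$.

The *$k$th discrimination task* has a bounded scalar random input with $\mathbb EX=0$ and $\|X\|^2\le B$. We require $\mathbb E\hat X_k^2\ge1$, and $\mathbb E\hat X_j^2\ge1$ for some $j>k$. The target is $Y_k=\hat X_k\varphi_k$. For example, $X$ can be $\pm\varphi_k\pm\varphi_{k+1}$ with independent fair signs.

Let $\mathcal E_{\rm lin}$ be the energy of Definition 4 when $\sigma$ is the identity.

**Theorem 5** (Nonlinearities improve the tradeoff). *Let $W$ be $A_w$-Lipschitz, with $\delta\le W\le1-\delta$ and $|d(u)-d(u')|\ge\delta|u-u'|$. In the $k$th task,*

$$\mathcal E_{\rm lin}(Y_k)\ge\frac{\delta}{4\lambda_k^2},\qquad \mathcal E(Y_k)\le B\Big(1+\frac{2\|\varphi_k'\|}{\delta}\Big)^2.\tag{9}$$

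*For any sequence of such tasks with a common $B$, we have $\sum_k\mathcal E(Y_k)/\mathcal E_{\rm lin}(Y_k)<\infty$. If $W$ is real analytic on $[0,1]^2$, then*

$$\mathcal E(Y_k)\le C_W\,B\log^4(2/|\lambda_k|).$$

*Proof.* See Appendix E.

One graphon that satisfies all of these hypotheses is $W(u,v)=e^{uv}/3$.

### C. Discussion

**The effect of nonlinearities.** The network in Thm. 5 synthesizes $\varphi_k$ from the degrees and multiplies the input by it. This moves $\hat X_k$ into the mean of the signal, which transfers well. The construction is a concrete form of the scattering mechanism proposed in [1].

**Non-transferable energy.** By (8), every architecture loses at least half of the target's energy in the modes with $\nu_k\ge n-1$. By Weyl's law, the number of remaining modes is of order $n^{p/2}$. This order depends on the latent dimension and not on the decay of the eigenvalues of $W$.

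**The role of AS2.** This assumption cannot simply be dropped. Let $X=1$ and $W(u,v)=\frac12+\frac14s(u)s(v)$, where $s$ takes the values $1,-1,0$ on the three thirds of $[0,1]$. The degree is constant, so every WNN output is constant. The rooted triangle density is not constant, yet counting triangles estimates it with squared error $O(1/n)$.

## V. Conclusions

Under AS1–AS2, GNNs achieve the best transferability-discriminability tradeoff available to any architecture. On smooth graphons the optimal constant is the energy (7), and graph filters can miss the optimum by an exponential factor.

The lower bound (4) holds at every graph size, but the matching statement is asymptotic: the GNN is fixed first, and then $n$ grows. We do not bound the size of a near-optimal GNN, and we do not show that training finds one. These questions remain open, as does the case of bounded average degree.

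## Appendix A: Proof of Thm. 1

We treat the sparse model at the same time. Let the edge probabilities be $\rho W$, with $m=n\rho\ge\log n$. Put $a_{ij}=A_{ij}/\rho$ and

$$D_{ij}=(a_{ij}-W(u_i,u_j))g(u_i,u_j)+K(u_i,u_j),\qquad \ell_i=\frac1n\sum_{j\ne i}D_{ij}.$$

The jets of a fixed network are bounded. Given $(\theta,u_i)$, the $D_{ij}$ are i.i.d. and centered. Hence $\mathbb E\ell_i^4=O(m^{-2})$ and

$$m\,\mathbb E\ell_i^2=\frac{n-1}{n}\,\mathbb E\iint\big[W(1-\rho W)g^2+\rho K^2\big].\tag{10}$$

We show by induction that each feature equals $Z(u_i)+\ell_i+r_i$, with $\mathbb Er_i^2=o(1/m)$. Inputs and constants have $\ell_i=r_i=0$.

*Pointwise maps.* The map $F$ is Lipschitz, so dropping $r_i$ from its argument changes it by $O(|r_i|)$. It is almost surely differentiable at $Z=Z(u_i)$. Therefore

$$|F(Z+\ell_i)-F(Z)-\nabla F(Z)\cdot\ell_i|\le\omega_n|\ell_i|,$$

where $\omega_n$ is bounded and tends to zero in probability. Cauchy–Schwarz and the fourth moment bound give $\mathbb E\omega_n^2|\ell_i|^2=o(1/m)$. This yields rule (3).

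*Shifts.* We apply $S$ to each of the three terms. The first gives $n^{-1}\sum_ja_{ij}Z(u_j)$. Up to $O(1/n)$, this accounts for all of (2) except its last integral, which we denote by $TK$.

The second gives $n^{-2}\sum_{k\ne i}\sum_{j\ne k}a_{ik}D_{kj}$. The terms with $j=i$ total at most $Cn^{-2}\rho^{-1}\sum_ka_{ik}$ in absolute value, which has second moment $O(m^{-2})$. For $j\ne i$, put

$$N_{kj}=a_{ik}D_{kj}-TK(u_i,u_j).$$

Condition on $(\theta,u_i)$. Then $N_{kj}$ has mean zero given $(u_k,a_{ik})$, and also given $(u_j,a_{ij})$. Thus $N_{kj}$ and $N_{k'j'}$ are orthogonal unless $\{k,j\}=\{k',j'\}$. Since $\mathbb EN_{kj}^2=O(\rho^{-2})$, the sum $n^{-2}\sum N_{kj}$ has second moment $O(m^{-2})$. What remains is $n^{-1}\sum_{j\ne i}TK(u_i,u_j)+O(1/n)$, as required.

The third gives $Sr$. If $\rho=1$, then $\|S\|_{\rm op}\le1$, and exchangeability gives $\mathbb E(Sr)_i^2\le\mathbb Er_i^2$. In general, for each $c$, Chernoff's bound on the maximum degree gives $\|S\|_{\rm op}\le C_c$ outside an event of probability $n^{-c}$. Both $\|S\|_{\rm op}$ and $|r_i|$ are always bounded by a fixed power of $n$. Taking $c$ large gives $\mathbb E(Sr)_i^2=o(1/m)$.

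The theorem follows from (10) with $\rho=1$. ∎

## Appendix B: Proof of Thm. 2

Let $\mathcal H$ be the Hilbert space of triples $\mathsf Z=(Z,g,K)$ with $\int K(u,v)\,dv=0$ and squared norm $\|Z\|^2+Q(\mathsf Z)$. Formula (2) defines a bounded operator $\mathsf T$ on $\mathcal H$.

Let $\mathcal J\subset\mathcal H$ be the closure of the jets of smooth GNNs. Let $\mathcal A$ consist of the elements of $\mathcal J$ whose value is uniformly bounded in $(\theta,u)$.

**Lemma 1.** *$\mathcal J$ is a linear subspace invariant under $\mathsf T$. If $\mathsf Z_1,\dots,\mathsf Z_m\in\mathcal A$ and $F$ is smooth near the closure of their joint range, then $F(\mathsf Z_1,\dots,\mathsf Z_m)\in\mathcal A$. Also, $\mathcal J$ is the closure of the jets of the GNNs (1), for either activation.*

*Proof.* Smooth GNNs can be run in parallel, added and shifted. This gives the first claim.

For the second, modify $F$ away from the range so that its gradient is bounded. Rule (3) is then continuous on $\mathcal H$, because the values of $\nabla F$ converge boundedly in measure.

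The jets of $\tanh$ GNNs lie in $\mathcal J$ by definition. For the ReLU, use smooth approximations whose derivatives are bounded and converge away from $0$. The preactivations are almost surely nonzero, so dominated convergence applies layer by layer.

Conversely, $\tanh$ networks with one hidden layer approximate any smooth map in $C^1$ on compact sets [21]. Replace each $F_\ell$ of a smooth GNN by such a network, and absorb its linear output map into the next layer. The result has the form (1), and its jet converges uniformly. For the ReLU, further replace each $\tanh$ by a fine piecewise linear interpolant, whose knots avoid the countably many atoms of the law of its argument. Values and slopes converge uniformly on the relevant compact sets. ∎

**Paths.** We compute the components $K$ by varying the node distribution. Fix $\theta$ and a bounded function $\eta$ with $\int\eta=0$. For small $t$, put

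$$\mu_t=(1+t\eta)\mu,\qquad T_tf=T((1+t\eta)f).$$

The operator $T_t$ is self-adjoint on $L^2(\mu_t)$. A path $Z_t$ *represents* $(Z,g,K)$ if $Z_0=Z$ and its $L^2$ derivative at $0$ is $K\eta:=\int K(\cdot,v)\eta(v)\,dv$.

As $\eta$ varies, these derivatives determine $K$. By (2), $T_tZ_t$ represents $\mathsf T\mathsf Z$. By (3), jets obey the same chain and product rules as paths.

We use the Helffer–Sjöstrand formula [22]. For each $h\in C_c^\infty(\mathbb R)$ there is a compactly supported complex measure $m_h$ such that

$$h(\lambda)=\int\frac{dm_h(z)}{\lambda-z}\quad(\lambda\in\mathbb R),\qquad\int|\operatorname{Im}z|^{-3}\,d|m_h|(z)<\infty.\tag{11}$$

**Lemma 2** (Filters and averages). *Let $\mathsf Z\in\mathcal A$ be represented by $Z_t$.*

(a) *If $h$ is smooth and vanishes near $0$, then $h(T_t)Z_t$ represents an element $h(\mathsf T)\mathsf Z$ of $\mathcal A$.*

(b) *Under AS1, $\mathcal A$ contains*

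$$\mathsf M\mathsf Z=\Big(\int Z,\ \ 0,\ \ Z(v)-\int Z+\int K(w,v)\,dw\Big),$$

*which is represented by $\int Z_t\,d\mu_t$.*

*Proof.* (a) All spectra lie in $[-1,1]$, so we may take $h$ compactly supported. For nonreal $z$, the equation $(\mathsf T-z)\mathsf Z'=\mathsf Z$ has the solution

$$Z'=(T-z)^{-1}Z,\qquad g'=\frac{Z'(v)-g}{z},$$

$$K'=(T-z)^{-1}\big[K-W(u,v)Z'(v)+TZ'(u)\big],$$

where the last resolvent acts in $u$. So the resolvent of $\mathsf T$ has norm $O(|\operatorname{Im}z|^{-2})$ on bounded sets.

This resolvent preserves the complexification of $\mathcal J$. For large $|z|$ this follows from the Neumann series, and for all nonreal $z$ by analytic continuation. Hence

$$h(\mathsf T)\mathsf Z:=\operatorname{Re}\int(\mathsf T-z)^{-1}\mathsf Z\,dm_h(z)\in\mathcal J .$$

The path $(T_t-z)^{-1}Z_t$ represents $\mathsf Z'$, and (11) allows differentiation under the integral. Finally, $\|Tf\|_\infty\le\|f\|$ for each $\theta$. The value $h(T)Z$ is therefore bounded by $\sup|h(\lambda)/\lambda|\cdot\|Z\|_\infty$.

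(b) Let $\mathsf d=\mathsf T1$ and $\mathsf R\mathsf Z=\mathsf T\mathsf Z/\mathsf d$. Explicitly,

$$\mathsf R\mathsf Z=(RZ,\ e,\ We+RK),\qquad e(u,v)=\frac{Z(v)-RZ(u)}{d(u)}.$$

This is a bounded operator on $\mathcal H$ that preserves $\mathcal J$. It is triangular, with diagonal blocks $R$, $0$ and $R$. The operator $R$ is self-adjoint for the weight $d\in[\delta,1]$. By AS1, the spectrum of $\mathsf R$ thus lies in $[-1,1-\delta]\cup\{1\}$.

The complement of this set is connected. As in (a), the resolvents preserve the complexification of $\mathcal J$, so the Riesz projection $\mathsf P$ of $\mathsf R$ at $1$ preserves $\mathcal J$.

Put $d_t=T_t1$. The Riesz projection at $1$ of the Markov operator $d_t^{-1}T_t$ is its stationary average. Thus $\mathsf P\mathsf Z$ is represented by $\int d_tZ_t\,d\mu_t\big/\int d_t\,d\mu_t$.

The second component of $(\mathsf R-z)^{-1}\mathsf Z$ is

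$$\frac1z\Big(\frac{Z'(v)-RZ'(u)}{d(u)}-g\Big),\qquad Z'=(R-z)^{-1}Z.$$

The pole of $Z'$ at $1$ is simple, and its residue is constant in $u$. The displayed expression therefore has residue zero, so the second component of $\mathsf P\mathsf Z$ vanishes. It follows that

$$\mathsf M\mathsf Z=\mathsf P(\mathsf Z/\mathsf d)\big/\mathsf P(1/\mathsf d).$$

The denominator has value in $[1,1/\delta]$, and Lemma 1 completes the proof. ∎

The next lemma approximates $W$ by a finite-rank kernel whose sensitivity to node sampling vanishes in the limit.

**Lemma 3** (Finite-rank kernels). *Assume AS1–AS2. For each $\varepsilon$ in a sequence tending to $0$, there are finitely many $\mathsf U_k,\mathsf V_k\in\mathcal A$ with the following properties for almost every fixed $\theta$.*

(a) *The kernel $W_\varepsilon=\sum_kU_k\otimes V_k$ satisfies $\|W_\varepsilon-W\|\le1$ and $\|W_\varepsilon-W\|\to0$.*

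(b) *For $\alpha,\beta\in L^2(\mu)$, the function*

$$B_\varepsilon(\alpha,\beta)(v)=\sum_k\Big[\langle K_{U_k}(\cdot,v),\alpha\rangle\langle V_k,\beta\rangle+\langle U_k,\alpha\rangle\langle K_{V_k}(\cdot,v),\beta\rangle\Big]$$

*satisfies $\|B_\varepsilon(\alpha,\beta)\|\le C\|\alpha\|\|\beta\|$ with an absolute constant $C$, and $\|B_\varepsilon(\alpha,\beta)\|\to0$.*

*Proof.* Fix a smooth $q:\mathbb R\to[0,1]$ that is $0$ on $[-2,2]$ and $1$ outside $[-3,3]$. Put $h(\lambda)=\lambda q(\lambda/\varepsilon)$. Let $\mathsf Z_1,\dots,\mathsf Z_m$ be the jets of the networks in AS2. We construct the kernel of $h(T_t)$ from them.

*Step 1: locating a spectral gap.* Choose more than $\varepsilon^{-2}$ disjoint open intervals $J_a\subset(\varepsilon,2\varepsilon)$. The squared eigenvalues of $T$ sum to at most $1$. So, for each $\theta$, some $J_a$ contains the modulus of no eigenvalue.

Choose smooth even functions $w_a\ge0$ supported in $\pm J_a$ and equal to $1$ on a smaller open interval $J_a'$. Define

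$$\mathsf s_a=\sum_k\mathsf M\big(\mathsf Z_k\cdot w_a(\mathsf T)\mathsf Z_k\big)\in\mathcal A.$$

Its value $s_a$ is $0$ if no eigenvalue has modulus in $J_a$. By AS2, $s_a\ge1$ if some eigenvalue has modulus in $J_a'$.

Take a smooth $\zeta\ge0$ with $\zeta(0)=1$ and $\zeta=0$ on $[1/2,\infty)$. Put $\chi_a=\zeta(\mathsf s_a)/\sum_b\zeta(\mathsf s_b)$. The denominator has value at least $1$, so $\chi_a\in\mathcal A$ and $\sum_a\chi_a=(1,0,0)$. At each $\theta$ for which an eigenvalue has modulus in $J_a'$, the whole jet $\chi_a$ vanishes.

*Step 2: the kernel.* Let $c_a$ be a smooth even function that rises from $0$ to $1$ as $|\lambda|$ crosses a compact subinterval of $J_a'$. Let $r$ be a smooth function with $r(s)=1/s$ for $s\ge1/2$. Define

$$\psi^a_k=c_a(\mathsf T)\mathsf Z_k,\qquad\Gamma^a_{kl}=\mathsf M(\psi^a_k\psi^a_l).$$

As our pairs $(\mathsf U,\mathsf V)$ we take, over all $a,k,l$,

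$$\mathsf U=\chi_a\cdot r(\Gamma^a)_{kl}\cdot h(\mathsf T)\mathsf Z_k,\qquad\mathsf V=\psi^a_l .$$

The matrix $r(\Gamma)$ depends smoothly on the symmetric matrix $\Gamma$. So these jets lie in $\mathcal A$ by Lemmas 1 and 2.

Fix $\theta$ and $a$ such that no eigenvalue has modulus in $J_a'$. For small $t$, the operator $P_t=c_a(T_t)$ is an orthogonal projection on $L^2(\mu_t)$ of constant finite rank. Let $\psi_t:\mathbb R^m\to L^2(\mu_t)$ have columns $P_tZ_{k,t}$.

AS2 gives $\psi_0\psi_0^*\ge P_0$. Hence, for small $t$, $\psi_t$ maps onto the range of $P_t$, and the nonzero eigenvalues of $\Gamma_t=\psi_t^*\psi_t$ exceed $1/2$. Therefore $\psi_t\,r(\Gamma_t)\,\psi_t^*=P_t$. Since $h(T_t)P_t=h(T_t)$, the function

$$\sum_{k,l}r(\Gamma_t)_{kl}\ (h(T_t)Z_{k,t})\otimes(P_tZ_{l,t})$$

is the kernel of $h(T_t)$ with respect to $\mu_t$. With respect to $\mu$, it is the kernel of $q(T_t/\varepsilon)T$.

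This kernel does not depend on $a$, and the $\chi_a$ sum to $(1,0,0)$. Summing over $a$, we conclude that $W_\varepsilon$ is the kernel of $q(T/\varepsilon)T$, which proves (a). We also obtain

$$\langle B_\varepsilon(\alpha,\beta),\eta\rangle=\frac{d}{dt}\Big|_{t=0}\langle\alpha,\,q(T_t/\varepsilon)T\beta\rangle .$$

*Step 3: the sensitivity.* Apply (11) to $1-q$ and differentiate the resolvent. With $G_z=T(T-\varepsilon z)^{-1}$, we find that $B_\varepsilon(\alpha,\beta)$ is the centered version of

$$v\mapsto\int\varepsilon\,(G_z\alpha)(v)\,(G_z\beta)(v)\,dm_{1-q}(z).$$

Let $\beta_0$ be the component of $\beta$ orthogonal to $\ker T$. The spectral theorem and the bound $\|Tf\|_\infty\le\|f\|$ give

$$\|G_z\alpha\|\le\frac{|z|}{|\operatorname{Im}z|}\|\alpha\|,\qquad\|\varepsilon G_z\beta\|_\infty\le\|\varepsilon(T-\varepsilon z)^{-1}\beta_0\|\le\frac{\|\beta\|}{|\operatorname{Im}z|}.$$

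Together with (11), this proves the uniform bound. For each nonreal $z$, expanding $\beta_0$ in eigenfunctions shows that $\|\varepsilon(T-\varepsilon z)^{-1}\beta_0\|\to0$. Dominated convergence proves (b). ∎

We now define the jet of a rooted subgraph density. Let $H$ be a simple graph on $\{1,\dots,n\}$ with root $1$, and let $\mathsf Z_i=(Z_i,g_i,K_i)\in\mathcal A$. Put

$$P=\prod_{ij\in H}W(u_i,u_j)\prod_iZ_i(u_i).$$

Write $\int P$ for the integral over $u_2,\dots,u_n$ with $u_1=u$. Write $\int_{(j)}P$ for the same integral with $u_j=v$ held fixed. Let $P[\,\cdot\to\cdot\,]$ denote the replacement of one factor. Define $\mathsf t(H;\mathsf Z_1,\dots,\mathsf Z_n)=(f,g,K)$ by

$$\begin{aligned}
f&=\int P,\\
g&=\int P[Z_1(u_1)\to g_1(u_1,v)]+\sum_{j:\,1j\in H}\int_{(j)}P[W(u_1,u_j)\to1],\\
K&=\sum_{i\ge1}\int P[Z_i(u_i)\to K_i(u_i,v)]+\sum_{j\ge2}\Big(\int_{(j)}P-f\Big).
\end{aligned}\tag{12}$$

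**Lemma 4** (Subgraph densities). *Under AS1–AS2, $\mathsf t(H;\mathsf Z_1,\dots,\mathsf Z_n)\in\mathcal A$.*

*Proof.* We use induction on the number of edges that do not contain the root. If there are none, then

$$\mathsf t=\mathsf Z_1\prod_{j:\,1j\in H}\mathsf T\mathsf Z_j\prod_{j\ge2:\,1j\notin H}\mathsf M\mathsf Z_j\in\mathcal A.$$

Otherwise, let $ab$ be such an edge. Delete it, replace $\mathsf Z_a$ and $\mathsf Z_b$ by $\mathsf Z_a\mathsf U_k$ and $\mathsf Z_b\mathsf V_k$, and sum over $k$. By induction, the resulting jet $\mathsf t_\varepsilon$ lies in $\mathcal A$.

By the product rule, $\mathsf t_\varepsilon$ is given by (12) with $W(u_a,u_b)$ replaced by $W_\varepsilon(u_a,u_b)$, plus one extra term in $K$. That term collects the contributions of $K_{U_k}$ and $K_{V_k}$.

Fix $\theta$. By Cauchy–Schwarz, the replacement changes each term of (12) in norm by at most

$$C\|W_\varepsilon-W\|\Big(1+\sum_i\|\mathsf Z_i\|_{\mathcal H}\Big),$$

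where the norms are taken at this $\theta$, and $C$ depends only on $n$ and the bounds on the $Z_i$. By Lemma 3(a) and dominated convergence in $\theta$, the change tends to zero in $\mathcal H$.

For the extra term, fix all labels other than $u_a$ and $u_b$. Since $H$ is simple, the factors of $P$ other than $W(u_a,u_b)$ form a product $\alpha(u_a)\beta(u_b)$ of uniformly bounded functions. The extra term is the integral of $B_\varepsilon(\alpha,\beta)(v)$ over the remaining nonroot labels. It tends to zero in $L^2$ by Lemma 3(b), Jensen's inequality and dominated convergence.

Thus $\mathsf t_\varepsilon\to\mathsf t$ in $\mathcal H$. Since $\mathcal J$ is closed and $f$ is bounded, $\mathsf t\in\mathcal A$. ∎

*Proof of Thm. 2.* Let $y_1$ be the output of $\Psi$ at node $1$. We may assume that it is square integrable. Define

$$f(u)=\mathbb E[y_1\mid\theta,u_1=u],$$

$$D_j(u,v,a)=\mathbb E[y_1\mid\theta,u_1=u,u_j=v,A_{1j}=a]-f(u).$$

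Because $a\in\{0,1\}$, we can write

$$\sum_{j\ge2}D_j(u,v,a)=(a-W(u,v))g(u,v)+K(u,v),$$

with $\int K(u,v)\,dv=0$. Put $\mathsf J(y_1)=(f,g,K)$.

Given $(\theta,u_1)$, the pairs $(u_j,A_{1j})$ are i.i.d. Bessel's inequality and Cauchy–Schwarz therefore give

$$\mathbb E(y_1-f(u_1))^2\ \ge\ \sum_{j\ge2}\mathbb ED_j(u_1,u_j,A_{1j})^2\ \ge\ \frac{Q(\mathsf J(y_1))}{n-1}.\tag{13}$$

In particular, $\mathsf J$ is a bounded linear map into $\mathcal H$. It is unchanged when we average out any independent randomness.

Suppose $y_1=\prod_{ij\in H}A_{ij}\prod_ip_i(x_i)$, where the $p_i$ are polynomials. Computing the conditional expectations gives exactly (12), with $\mathsf Z_i=(p_i(X),0,0)$. So $\mathsf J(y_1)\in\mathcal J$ by Lemma 4.

These products span all polynomials in $(A,x)$. Polynomials are dense in $L^2$ of the law of $(A,x)$, which has compact support. Hence $\mathsf J(y_1)\in\mathcal J$ for every architecture. By (13),

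$$\mathbb E(y_1-Y(u_1))^2\ge\|f-Y\|^2+\frac{Q(\mathsf J(y_1))}{n-1}.$$

By Lemma 1, $\mathsf J(y_1)$ is a limit of GNN jets. The right-hand side is thus at least the infimum in (4). The same argument applies at each node, and averaging gives (4). ∎

## Appendix C: Proofs of Prop. 1, Thm. 3 and Cor. 1

*Proof of Prop. 1.* (a) If $W\ge\delta$, the Markov kernel $W(u,v)/d(u)$ is at least $\delta$. So $R$ contracts the oscillation of bounded functions by the factor $1-\delta$. Eigenfunctions with nonzero eigenvalue are bounded, which gives AS1. For a fixed connected graphon with degrees bounded below, $R$ is compact and its fixed functions are constant. This gives AS1 for some $\delta>0$.

(b) Enumerate the outputs $Z_1,Z_2,\dots$ of the $\tanh$ WNNs with input $X'$ and rational weights. Each depends continuously on $(W,X')$ in $L^2$. For each pair they are dense among the smooth WNN outputs, by Lemma 1.

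Suppose AS2 fails at level $\varepsilon$. Then there are pairs $(W_m,X_m')$ in the compact set, and unit vectors $\varphi_m=T_m\psi_m$ with $\|\psi_m\|\le1/\varepsilon$, such that $\sum_{k\le m}\langle Z_k,\varphi_m\rangle^2<1/m$ at the $m$th pair.

Along a subsequence, the pairs converge and $\psi_m$ converges weakly to some $\psi$. The limit operator $T$ is compact, so $\varphi_m\to T\psi$ in norm. Thus $T\psi$ is a unit vector orthogonal to every $Z_k$. This contradicts the fact that the limit pair is resolved.

(c) The pair $(W,1)$ is resolved if and only if, for each $j$, some finite sum $\sum_kZ_k\otimes Z_k'$ of smooth WNN outputs is at distance less than $1/j$ from $W$. For each $j$ this is an open condition. It holds for step graphons with distinct block degrees, and these are dense. ∎

*Proof of Thm. 3.* (a) Thm. 1 shows that the left side of (5) is at most the right side. Conversely, let $\|Y'-Y\|<\varepsilon$, and suppose $n\mathcal R_n(\Psi_n,Y')\to c<\infty$ along a subsequence. By (4), there are GNNs $\Phi_n$ with $Y_{\Phi_n}\to Y'$ and $Q(\Phi_n)\le c+o(1)$. Eventually $\|Y_{\Phi_n}-Y\|<\varepsilon$, so the right side is at most $c$.

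(b) Lemma 1 and weak compactness in the closed subspace $\mathcal J$ give

$$\mathcal E(Y)=\min\{Q(\mathsf Z):\ \mathsf Z\in\mathcal J\text{ has value }Y\},\tag{14}$$

where the minimum of the empty set is $\infty$.

Let $\mathsf J_n\in\mathcal J$ be the average over $i$ of the jets $\mathsf J(y_i)$ of Appendix B, each taken with root $i$. By (13), this sequence is bounded, and its values tend to $Y$. Its weak limit points lie in $\mathcal J$ and have value $Y$. Hence $\mathcal E(Y)<\infty$.

The minimizer $\mathsf Y^*$ in (14) is unique. It is orthogonal to every element of $\mathcal J$ with value $0$. The jets of a minimizing sequence of GNNs converge to it weakly and their norms converge, so they converge strongly.

Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. The definition of $\mathsf J$ gives

$$\sum_i\mathbb E\big[(y_i-Y(u_i))\,\ell_i(\mathsf Y^*)\big]=Q(\mathsf J_n,\mathsf Y^*).$$

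By the orthogonality just noted, this tends to $\mathcal E(Y)$. Also, $\sum_i\mathbb E\,\ell_i(\mathsf Y^*)^2=\frac{n-1}n\mathcal E(Y)$. Expanding the square in (6) completes the proof. ∎

*Proof of Cor. 1.* The first claim follows from Appendix A and (10). For each $\rho>0$, the graphon $\rho W$ satisfies AS1–AS2. Rescaling the filter coefficients converts a GNN with shift $A/(n\rho)$ into one with shift $A/n$. Its jet on $\rho W$ is $(Z,g/\rho,K)$, so its constant there is at least $(1-\rho)Q_0/\rho$.

The bound (4) involves no constants from AS1–AS2. Applying it to $\rho_nW$ gives

$$\mathcal R_n(\Psi,Y)\ge\inf_\Phi\Big\{\|Y-Y_\Phi\|^2+\frac{(1-\rho_n)Q_0(\Phi)}{(n-1)\rho_n}\Big\}.$$

Now argue as in Thm. 3(a). ∎

## Appendix D: Proofs of Thm. 4 and Cor. 2

*Step 1: two identities.* Every jet of a smooth GNN satisfies

$$\partial_\xi Z(u)=\int\partial_\xi W(u,v)\,g(u,v)\,dv\qquad\text{for }\xi\in\mathcal V_u,\tag{15}$$

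$$\partial_bZ=K(\operatorname{div}b)\qquad\text{for each symmetry }b.\tag{16}$$

Both identities hold for inputs and are preserved by (3). For $\mathsf T\mathsf Z$, (15) is immediate. With $\eta=\operatorname{div}b$, the right side of (16) for $\mathsf T\mathsf Z$ is

$$T(Z\eta)+T(\partial_bZ)=-\int\partial_{b(v)}W(u,v)\,Z(v)\,dv=\partial_b(TZ).$$

So both hold by induction. They pass to the limit in the sense of distributions. For (15) we use that $\mathcal V$ is locally a smooth bundle outside a closed null set. Hence they hold almost everywhere for every element of $\mathcal J$ with value in $H^1$.

Apply the two identities to the embedding $\iota$ of AS3. They show that $I_u$ is positive definite on $\mathcal V_u$, and that $\operatorname{div}$ is injective on symmetries.

*Step 2: reference jets.* Extend $\iota(\Omega)$ slightly past its boundary, and fix a smooth retraction $\pi$ onto it from a tubular neighborhood. Each smooth $f$ is the output of the smooth WNN $f\circ\iota^{-1}\circ\pi\circ\iota$, after extending $f$ and cutting off away from $\iota(\Omega)$. Its jet has the form

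$$[f]=\big(f(u),\ \partial_{\gamma(u,v)}f(u),\ \partial_{\kappa(u,v)}f(u)\big).$$

Here $\gamma(u,v)$ and $\kappa(u,v)$ are tangent vectors at $u$, smooth in $(u,v)$ and independent of $f$. Thus $\|[f]\|_{\mathcal H}\le C\|f\|_{H^1}$, and $[f]\in\mathcal J$ for all $f\in H^1$.

Let $\mathcal N=\{(g,K):(0,g,K)\in\mathcal J\}$. By Lemma 1, $\mathcal N$ is stable under multiplication by smooth functions of $u$. By closure, it is stable under multiplication by bounded measurable functions of $u$.

For $(g,K)\in\mathcal N$ and smooth $f_1,f_2$,

$$[f_1]\cdot\mathsf M\big([f_2]\cdot(0,g,K)\big)=\Big(0,\ 0,\ f_1(u)\int f_2(w)K(w,v)\,dw\Big).$$

Let $V$ be the closed span of all the functions $\int f_2(w)K(w,\cdot)\,dw$ obtained in this way. The display shows that $\{0\}\times(L^2\otimes V)\subset\mathcal N$. Each such $K$ lies in $L^2\otimes V$ by the definition of $V$. Therefore

$$\mathcal N=\mathcal N_g\times(L^2\otimes V),\qquad\mathcal N_g=\{g:(g,0)\in\mathcal N\}.$$

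The two terms of $Q$ can thus be minimized separately in (14).

*Step 3: the edge term.* For $g\in L^2(\Omega^2)$, define the covector $\Lambda g(u)$ by

$$\Lambda g(u)(\xi)=\int\partial_\xi W(u,w)\,g(u,w)\,dw .$$

The jet $\mathsf T[f]-[Tf]$ has value $0$. Hence $g-\Lambda g(\gamma)\in\mathcal N_g$ when $g(u,v)=f(v)$. By multiplication and density, this holds for all $g\in L^2(\Omega^2)$.

For each input feature $X^c$, the jet $[X^c]-(X^c,0,0)$ shows that $\partial_\gamma X^c\in\mathcal N_g$.

Suppose $\Lambda g(u)$ vanishes on $\mathcal V_u$ for almost every $u$. Then it is a combination of the differentials of the $X^c$, with measurable coefficients. Restricting to the sets where these coefficients are bounded and passing to the limit gives $\Lambda g(\gamma)\in\mathcal N_g$. Hence $g\in\mathcal N_g$.

Comparing with $[Y]$, we see that the components $g$ allowed in (14) are exactly those satisfying (15) with $Z=Y$. For each $u$, the least value of $\int W(1-W)g^2\,dv$ under these constraints is the supremum in (7), by Cauchy–Schwarz. It is attained by $g=\partial_\xi W/(W(1-W))$, where $\xi$ is the $I_u$-gradient of $Y$ within $\mathcal V_u$.

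*Step 4: the node term.* Let $\eta\in L^2$ have mean zero and be orthogonal to $V$. Define the smooth vector field $b(u)=\int\kappa(u,v)\eta(v)\,dv$.

If $\mathsf Z\in\mathcal J$ has a smooth value, then $\mathsf Z-[Z]$ has value $0$, so $K\eta=\partial_bZ$. We apply this to three jets.

- For $(X^c,0,0)$, it gives $\partial_bX^c=0$.
- For $\mathsf M[f]$, it gives $\int f\eta+\int\partial_bf=0$ for all smooth $f$. So $b$ is tangent to the boundary and $\eta=\operatorname{div}b$.
- For $\mathsf T[f]$, it gives $T(f\eta)+T(\partial_bf)=\partial_b(Tf)$. Integrating by parts yields $\partial_{b(u)}W+\partial_{b(v)}W=0$.

Thus $\eta$ is the divergence of a symmetry. Conversely, (16) shows that such divergences are orthogonal to $V$. They therefore form the orthogonal complement of $V$ among the functions of mean zero.

On this closed space, the identity coincides with the compact operator $\eta\mapsto\operatorname{div}\int\kappa(\cdot,v)\eta(v)\,dv$. The space is therefore finite dimensional. With Step 1, this gives the basis $b_a$.

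By (16), the smallest component $K$ allowed in (14) is $\sum_a\partial_{b_a}Y(u)\operatorname{div}b_a(v)$. Its squared norm is the second term of (7). ∎

*Proof of Cor. 2.* When $X$ is constant, (15) gives $\|Z\|_{H^1}\le C\|\mathsf Z\|_{\mathcal H}$ on $\mathcal J$. So $\mathcal E$ has domain $H^1$, and (7) identifies it. Since $Q(\Phi)\ge\mathcal E(Y_\Phi)$, (4) gives

$$\mathcal R_n(\Psi,Y)\ge\inf_f\Big\{\|Y-f\|^2+\frac{\mathcal E(f)}{n-1}\Big\}.$$

Minimizing in each eigendirection gives (8).

For smooth $Y$, take smooth GNNs whose jets tend to the minimizer in (14). Their outputs $Y_j$ tend to $Y$ in $H^1$. Add to the $j$th network the one with jet $[Y-Y_j]$. The sum has output exactly $Y$, and its constant tends to $\mathcal E(Y)$. Thm. 1 and (8) now give the remaining claims. ∎

## Appendix E: Proof of Thm. 5

*Filters.* A network with the identity activation computes $h(S)x+h_1(S)\mathbf 1$ for polynomials $h$ and $h_1$. Put $q(\lambda)=(h(\lambda)-h(0))/\lambda$. By (2), its component $g(u,v)$ is $(q(T)X)(v)$ plus a nonrandom function.

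Since $X$ is centered and $W(1-W)\ge\delta/2$,

$$Q\ge\frac\delta2\big(q(\lambda_k)^2+q(\lambda_j)^2\big)\ge\frac{\delta\,(h(\lambda_k)-h(\lambda_j))^2}{4\lambda_k^2}.$$

If the limit output is within $\varepsilon$ of $Y_k$, then $|h(\lambda_k)-1|\le\varepsilon$ and $|h(\lambda_j)|\le\varepsilon$. Letting $\varepsilon\to0$ proves the first bound in (9).

*GNNs.* The eigenfunction $\varphi=\varphi_k$ is Lipschitz and $d$ is bi-Lipschitz. So $\varphi=F\circ d$ for a Lipschitz function $F$. The jet of the degree is $(d,1,W-d)$, and

$$\int\big[W(1-W)+(W-d(u))^2\big]dv=d(u)(1-d(u))\le\tfrac14 .$$

Mollifying $F$ shows that $\mathcal A$ contains

$$\mathsf F=\Big(\varphi,\ \frac{\varphi'(u)}{d'(u)},\ \frac{\varphi'(u)}{d'(u)}\big(W(u,v)-d(u)\big)\Big),\qquad Q(\mathsf F)^{1/2}\le\frac{\|\varphi'\|}{2\delta}.$$

AS1 holds by Prop. 1(a). By Lemma 2, the jet $\mathsf F\cdot\mathsf M\big((X,0,0)\cdot\mathsf F\big)$ lies in $\mathcal A$, and its value is $Y_k$. Its last two components are

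$$\hat X_k\,(g_F,K_F)+\Big(0,\ \varphi(u)\Big[X(v)\varphi(v)-\hat X_k+\int X(w)K_F(w,v)\,dw\Big]\Big).$$

Their norm is at most $\|X\|\big(2Q(\mathsf F)^{1/2}+\|\varphi\|_\infty\big)$. Since $\|\varphi\|_\infty\le1+\|\varphi'\|$, (14) gives the second bound in (9).

*Derivatives of the eigenfunctions.* We have $\lambda_k\varphi_k'(u)=\int\partial_uW(u,v)\varphi_k(v)\,dv$. Bessel's inequality gives $\sum_k\lambda_k^2\|\varphi_k'\|^2\le A_w^2$. Together with $\sum_k\lambda_k^2\le1$ and (9), this yields

$$\sum_k\frac{\mathcal E(Y_k)}{\mathcal E_{\rm lin}(Y_k)}\le\frac{8B}{\delta}\Big(1+\frac{4A_w^2}{\delta^2}\Big).$$

If $W$ is analytic, then $\varphi_k=T\varphi_k/\lambda_k$ extends to a fixed complex neighborhood of $[0,1]$, where it is bounded by $C_W/|\lambda_k|$. Its Chebyshev coefficients therefore decay geometrically. Truncating the series gives a polynomial $p_k$ of degree $N\le C_W\log(2/|\lambda_k|)$ with $\|\varphi_k-p_k\|_{C^1}\le1$.

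The $L^2$ Markov inequality [23] states that $\|p'\|\le CN^2\|p\|$ for polynomials of degree $N$ on $[0,1]$. Hence $\|\varphi_k'\|\le1+2CN^2$. Substituting this in (9) completes the proof. ∎
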